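# THE OPTIMAL ORDER OF LINEAR CONVERGENCE FOR DETERMINISTIC METHODS BUILT ON A SHORT PROJECTED GRADIENT STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities with an $\eta$-strongly pseudomonotone and $L$-Lipschitz operator $A$, and deterministic methods that access the problem only through the map $P_C(I-\lambda A)$ with a fixed step $0<\lambda<2\eta/L^2$. In an infinite-dimensional Hilbert space with $\kappa=L/\eta\ge4$, we prove that the optimal number of evaluations for relative accuracy $\varepsilon\le\lambda L$ is of exact order $\kappa(\lambda L)^{-1/2}\ln(1/\varepsilon)$. The known order $\kappa^2$ for this range of steps can therefore be lowered to $\kappa^{3/2}$, and no further.

**Keywords.** Inertial method; Linear convergence; Lower complexity bound; Strongly pseudomonotone operator; Variational inequality.

## 1. INTRODUCTION

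Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$ be $\eta$-strongly pseudomonotone and $L$-Lipschitz continuous, where $0<\eta\le L$. The problem $VI(A,C)$ asks for a point $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
For a step size $\lambda>0$ we write
$$Tx=P_C(x-\lambda Ax),\quad \kappa=\frac L\eta,\quad \alpha=\lambda\eta,\quad t=\lambda L,\quad \sigma=\frac{\alpha}{\sqrt t}=\frac{\sqrt{\lambda L}}{\kappa}.$$

Khanh and Vuong [1] proved that the iteration $x_{n+1}=Tx_n$ converges linearly when
$$0<\lambda<2\eta/L^2,\quad\text{that is,}\quad t^2<2\alpha.\tag{1.2}$$
Under the same restriction, Nwokoye, Okeke and Shehu [2] added inertia and relaxation:
$$\begin{cases}y_n=x_n+\delta(x_n-x_{n-1}),\\ x_{n+1}=(1-\gamma)x_n+\gamma Ty_n.\end{cases}\tag{1.3}$$
They obtained $R$-linear convergence for $0<\gamma<\frac12$ and $0<\delta<\lambda(2\eta-\lambda L^2)$. Tan and Lü [3] treated $\gamma=1$ with small $\delta$ for strongly monotone operators, again under (1.2). Even at the best step, the estimates in [1, 2] require order $\kappa^2\ln(1/\varepsilon)$ iterations to reduce the error by the factor $\varepsilon$.

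The extragradient method [4] calls $A$ and $P_C$ separately and uses steps of order $1/L$. It solves strongly monotone problems in $O(\kappa\ln(1/\varepsilon))$ iterations [5], which matches the general first-order lower bound [6]. That bound leaves open how much of the gap between $\kappa$ and $\kappa^2$ can be closed by combining values of $T$ under (1.2).

The next example shows that no choice of the constants in (1.3) reduces the order, even if a second inertial parameter is added.

**Example 1.1.** Assume (1.2) and $\kappa\ge4$, and put $\tau=\sqrt{t^2-\alpha^2}$. Take
$$H=\mathbb C\times\mathbb R\times\mathbb R\cong\mathbb R^4,\quad C=\mathbb C\times\mathbb R\times\{0\},\quad \lambda A=\operatorname{diag}(\alpha+i\tau,\alpha,\alpha).$$
Then $A$ is $\eta$-strongly monotone and $L$-Lipschitz, and $x^*=0$. Add the term $\theta(x_n-x_{n-1})$ to the second line of (1.3). We claim that for all $\gamma,\delta,\theta\in\mathbb R$ there are $x_0,x_1\in H$ with
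$$\limsup_{n\to\infty}\|x_n\|^{1/n}\ge1-27\kappa^{-2}.$$

The map $T$ multiplies the three coordinates by $1-\zeta$, where $\zeta=\alpha+i\tau,\ \alpha,\ 1$. The characteristic roots of the recursion are the numbers $1-s$ with
$$s^2-(\beta+b\zeta)s+\gamma\zeta=0,\qquad \beta=1-\theta-\gamma\delta,\quad b=\gamma(1+\delta).$$
Their largest modulus $\varrho$ equals the upper limit above for suitable $x_0,x_1$. We may assume $\varrho<1$. Then every root satisfies $0<\operatorname{Re}s<2$ and $|s|\ge1-\varrho$. Put $D=\beta+b\alpha$.

For $\zeta=\alpha$, the sum and product of the roots give $0<D<4$, $\gamma>0$ and $1-\varrho\le2\gamma\alpha/D$. For $\zeta=1$, the sum gives $\beta+b<4$, so $b<4/(1-\alpha)$. For $\zeta=\alpha+i\tau$, write the roots as $s_j=a_j+ic_j$. Expanding their sum and product gives
$$D^2\gamma\alpha+Db\gamma\tau^2-\gamma^2\tau^2=a_1a_2\big(D^2+(c_1-c_2)^2\big)>0,$$
so $\gamma/D<D\alpha/\tau^2+b$. Since $\alpha<2\kappa^{-2}$, we conclude that
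$$1-\varrho<\frac{8\alpha^2}{\tau^2}+\frac{8\alpha}{1-\alpha}\le\frac8{\kappa^2-1}+\frac{16}{\kappa^2-2}\le\frac{27}{\kappa^2}.$$

This paper determines what can be gained when the values of $T$ are combined in an arbitrary deterministic way. This allows multi-step inertia, variable or adaptive coefficients, restarts, anchoring and Anderson acceleration. Under (1.2), in infinite dimensions, and for $\kappa\ge4$ and $\varepsilon\le\lambda L$, the optimal number of evaluations is of order $\sigma^{-1}\ln(1/\varepsilon)$. Condition (1.2) forces $\sigma<\sqrt2\,\kappa^{-3/2}$, while $\lambda=\eta/L^2$ gives $\sigma=\kappa^{-3/2}$. The best exponent of $\kappa$ is therefore $3/2$. To our knowledge, both the lower and the upper bound are new.

The exponent $3/2$ is also known for the negative momentum method [7, 8]. There it describes one particular algorithm on unconstrained problems. Our lower bound covers all deterministic methods based on $T$, and it is caused by the constraint.

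The proofs borrow several ideas. Conformal mapping estimates are classical for matrix iterations [9] and were applied to unconstrained games in [10]. Hiding directions from an algorithm is the technique of [11]. Our method uses Nesterov's extrapolation [12], and its analysis compares projections at different times in the manner of Zames–Falb multipliers [13].

## 2. PRELIMINARIES

**Definition 2.1.** A mapping $A:H\to H$ is called

- (a) *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$;
- (b) *$\eta$-strongly pseudomonotone* if, for all $x,y\in H$, $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge\eta\|x-y\|^2$.

**Remark 2.1.** Property (a) implies (b). Under (b) and Lipschitz continuity, (1.1) has exactly one solution $x^*$ [14], and
$$\langle Ax,x-x^*\rangle\ge\eta\|x-x^*\|^2,\quad\forall x\in C.\tag{2.1}$$
We also use the fact that $w=P_Cx$ if and only if
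$$w\in C\quad\text{and}\quad\langle x-w,y-w\rangle\le0,\quad\forall y\in C.\tag{2.2}$$

**Definition 2.2.** A *deterministic $T$-method with $N$ evaluations* receives $\eta,L,\lambda$ and a point $x_0\in H$. For $k=1,\dots,N$ it chooses $y_k\in H$ and receives $w_k=Ty_k$. It then returns a point $\hat x\in H$. Each choice is an arbitrary function of the data received so far. The method has no other information about $A$ or $C$.

**Lemma 2.1.** *Let $0<t\le\frac12$,  $\alpha>0$ and $N\ge1$. Put*
$$l=\tfrac12\sqrt{1-t^2},\qquad E=[-l,0]\cup[-it/2,\,it/2]\subset\mathbb C.$$
*There is a probability measure $\omega$ on $E$ such that every complex polynomial $P$ of degree at most $N$ satisfies*
$$|P(2\alpha)|\le e^{6\sigma N}\|P\|_{L^2(\omega)}.\tag{2.3}$$

*Proof.* With the principal square root, the function $h(\zeta)=\zeta\sqrt{1+t^2/(4\zeta^2)}$ maps $\mathbb C\setminus[-it/2,it/2]$ conformally onto $\mathbb C\setminus[-t/2,t/2]$. It maps $[-l,0)$ onto $[-1/2,-t/2)$. Hence it maps $\mathbb C\setminus E$ onto $\mathbb C\setminus[-1/2,t/2]$. Moreover,
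$$t/2<h(2\alpha)=\sqrt{4\alpha^2+t^2/4}\le t/2+4\sigma^2.$$
The increasing affine map of $[-1/2,t/2]$ onto $[-1,1]$ has slope at most $4$. It therefore sends $h(2\alpha)$ to a number not exceeding $1+16\sigma^2\le\cosh6\sigma$.

Compose these two maps with the inverse of $w\mapsto\frac12(w+w^{-1})$. The result is a conformal map $\Phi$ of $\mathbb C\setminus E$ onto $\{|w|>1\}$, with a simple pole at infinity and $\Phi(2\alpha)\le e^{6\sigma}$. The maximum principle for $P/\Phi^N$ gives
$$|P(2\alpha)|\le e^{6\sigma N}\max_E|P|.$$
By the Hahn–Banach and Riesz theorems, there is a complex measure $\nu\ne0$ on $E$, of total variation at most $e^{6\sigma N}$, with $P(2\alpha)=\int P\,d\nu$ for all these $P$. Take $\omega=|\nu|/|\nu|(E)$ and apply the Cauchy–Schwarz inequality. □

## 3. MAIN RESULTS

We begin with the lower bound. Its range of steps contains (1.2).

**Theorem 3.1.** *Let $H$ be infinite-dimensional, $\kappa\ge4$ and $0<\lambda\le1/(2L)$. Fix $x_0\in H$ and a deterministic $T$-method with $N\ge1$ evaluations. There are a simplex $C$ containing $x_0$ and an $\eta$-strongly monotone, $L$-Lipschitz operator $A:H\to H$ such that $x^*\ne x_0$ and*
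$$\|\hat x-x^*\|\ge e^{-6\sigma N}\|x_0-x^*\|.\tag{3.1}$$

*Proof.* We may assume that $x_0=0$ and that no query is repeated. The hypotheses give $t\le\frac12$ and $\alpha\le t/4\le\frac18$.

We first answer the queries according to a proximal gradient step for a convex quadratic function. A small perturbation makes the answers affinely independent. This allows us to replace the quadratic by a linear function on a simplex.

*Step 1. A linear model.* Let $\omega$ be given by Lemma 2.1, and regard $H_0=L^2(\omega;\mathbb C)$ as a real Hilbert space. Let $R$ and $M$ be the operators of multiplication by
$$1+\frac{\operatorname{Re}\zeta}{1-2\alpha}\qquad\text{and}\qquad2\alpha-i\operatorname{Im}\zeta,$$
respectively. Then $R$ is self-adjoint, and
$$\tfrac13I\le R\le I,\qquad\langle M\varphi,\varphi\rangle=2\alpha\|\varphi\|^2,\qquad\|M\|\le t/\sqrt2.\tag{3.2}$$
Each point of $E$ is real or purely imaginary, so $R(I-M)$ is multiplication by $1-2\alpha+\zeta$.

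Let $\xi$ be the constant function $1$, and put
$$S\varphi=\xi+R(I-M)(\varphi-\xi).$$
For $0\le k\le N$, let $K_k\subset H_0$ consist of the real polynomials in $\zeta$ of degree at most $k$ that vanish at $2\alpha$. Then $S(K_{k-1})\subset K_k$, and (2.3) yields
$$\operatorname{dist}(\xi,K_N)\ge e^{-6\sigma N}.\tag{3.3}$$

A nonzero polynomial of degree at most $N$ cannot vanish $\omega$-almost everywhere, since removing its factors $\zeta-2\alpha$ would contradict (2.3). Hence $\dim K_k=k$. Choose orthonormal vectors $\varphi_1,\dots,\varphi_N$ with $K_k=\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$.

*Step 2. The answers.* We construct a linear isometry $U:H_0\to H$ while the method runs. When the query $y_k$ arrives, choose orthonormal vectors $b_k,e_k\in H$ that are orthogonal to $y_1,\dots,y_k$ and to all earlier $b_j,e_j$. Set $U\varphi_k=b_k$, so that $U$ is now defined on $K_k$. Put
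$$\hat y_k=\sum_{j<k}\langle y_k,b_j\rangle\varphi_j\in K_{k-1},\qquad\Delta_k=\big(\|\hat y_k-\xi\|^2+\|y_k-U\hat y_k\|^2\big)^{1/2}>0,$$
and, for $j\le k$,
$$d_{jk}=\min\{\Delta_k,\|y_k-y_1\|,\dots,\|y_k-y_{j-1}\|\}.$$
The queries are distinct, so $d_{kk}>0$. We return the answer
$$w_k=US\hat y_k+(1-2\alpha)(y_k-U\hat y_k)+\frac{\alpha}{\sqrt N}\sum_{j\le k}d_{jk}e_j.\tag{3.4}$$

After the method returns $\hat x$, extend $U$ by mapping $K_N^\perp$ isometrically into the orthogonal complement of $\hat x$ and of all the vectors $y_k,b_k,e_k$. Define $x^*=U\xi$. By construction,
$$\|x^*\|=1,\quad U^*y_k=\hat y_k,\quad\Delta_k=\|y_k-x^*\|,\quad U^*e_k=0,\quad U^*\hat x\in K_N.$$
Thus $\|\hat x-x^*\|\ge\|U^*\hat x-\xi\|$, and (3.3) gives (3.1). It remains to find $A$ and $C$ for which $x^*$ solves (1.1) and $Ty_k=w_k$ for every $k$.

*Step 3. The operator.* Define
$$\widetilde R=URU^*+(I-UU^*),\qquad\widetilde M=UMU^*+2\alpha(I-UU^*),$$
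$$By=\frac{\alpha}{\sqrt N}\sum_{j=1}^N\operatorname{dist}\big(y,\{x^*,y_1,\dots,y_{j-1}\}\big)\,e_j,\qquad F_0y=\widetilde M(y-x^*)-By.$$
The map $B$ is $\alpha$-Lipschitz and vanishes at $x^*$. By (3.2), $F_0$ is $\alpha$-strongly monotone and has Lipschitz constant at most $t/\sqrt2+t/4<t$. Also $F_0x^*=0$.

The last term of (3.4) equals $By_k$, and $\widetilde Re_j=e_j$. Therefore (3.4) reads
$$w_k-x^*=\widetilde R\,(y_k-F_0y_k-x^*).$$
The function $f(x)=\frac12\langle(\widetilde R^{-1}-I)(x-x^*),x-x^*\rangle$ is convex and nonnegative, and the last identity becomes
$$y_k-F_0y_k-w_k=\nabla f(w_k).\tag{3.5}$$

*Step 4. The feasible set.* We have $\langle w_k,e_k\rangle>0$, $\langle w_k,e_j\rangle=0$ for $j>k$, and $\langle x^*,e_j\rangle=0$ for all $j$. Hence $x^*,w_1,\dots,w_N$ are linearly independent, and
$$X=\{0,x^*,w_1,\dots,w_N\}$$
is the vertex set of a simplex $C$. By affine independence, there is $c\in H$ with $\langle c,p-x^*\rangle=f(p)$ for every $p\in X$. Put
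$$Ay=\lambda^{-1}(F_0y+c).$$
This operator is $\eta$-strongly monotone and $L$-Lipschitz. For $p\in X$, the identity (3.5) and the convexity of $f$ give
$$\langle y_k-\lambda Ay_k-w_k,p-w_k\rangle=\langle\nabla f(w_k),p-w_k\rangle-f(p)+f(w_k)\le0.$$
We also have $\lambda\langle Ax^*,p-x^*\rangle=f(p)\ge0$. Both left-hand sides are affine in $p$, so the sign conditions extend to $C$. Thus $Ty_k=w_k$ by (2.2), and $x^*$ solves (1.1). □

We next attain this order. The method below keeps three vectors and evaluates $T$ once per iteration. Its first three lines are a step of Nesterov type. The last two pull the extrapolated point towards a slowly moving average.

**Theorem 3.2.** *Let $H$ be any real Hilbert space, let $A$ be $\eta$-strongly pseudomonotone and $L$-Lipschitz, and assume (1.2). Fix $x_0\in H$.*

*(i) Suppose that $\lambda L\le1/900$. Put $q=3\sqrt{\lambda L}$ and $x_1=v_1=z_1=Tx_0$, and for $n\ge1$ define*
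$$\begin{cases}y_n=(1-q)x_n+qv_n,\\ x_{n+1}=Ty_n,\\ u_n=x_n+q^{-1}(x_{n+1}-x_n),\\ v_{n+1}=(1-2q)u_n+2qz_n,\\ z_{n+1}=(1-\frac q2)z_n+\frac q2u_n.\end{cases}\tag{3.6}$$
*Then*
$$\|x_n-x^*\|^2\le\frac1{\lambda L}\Big(1+\frac\sigma{42}\Big)^{-n}\|x_0-x^*\|^2,\quad\forall n\ge1.$$

*(ii) Suppose that $\lambda L>1/900$, and define $x_{n+1}=\frac12(x_n+Tx_n)$ for $n\ge0$. Then*
$$\|x_n-x^*\|^2\le\Big(1+\frac\sigma{300}\Big)^{-n}\|x_0-x^*\|^2,\quad\forall n\ge1.$$

*Proof.* Translate so that $x^*=0$, and write $F=\lambda A$.

(i) Here $q\le\frac1{10}$ and $t=q^2/9$. Fix $n\ge1$ and put
$$p=u_n-x_n,\qquad r=v_n-u_n,\qquad a=u_n-z_n,\qquad g=r-q^{-1}Fy_n.$$
From (3.6),
$$x_{n+1}-x_n=qp,\qquad y_n-x_{n+1}=qr,\qquad u_n=x_{n+1}+(1-q)p.\tag{3.7}$$
Thus $qg=y_n-Fy_n-x_{n+1}$, and (2.2) gives
$$\langle g,x-x_{n+1}\rangle\le0,\quad\forall x\in C.\tag{3.8}$$

We use (3.8) twice. First, the choice $x=(1-q)x_n\in C$ gives $\langle g,u_n\rangle\ge0$, that is,
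$$\tfrac12\|u_n\|^2+\tfrac12\|r\|^2+\frac1q\langle Fy_n,x_{n+1}\rangle+\frac{1-q}q\langle Fy_n,p\rangle\le\tfrac12\|v_n\|^2.\tag{3.9}$$

For the second use, define $f_1=F0$ and $f_{n+1}=(1-q)f_n+qFy_n$, and set
$$m_n=4z_n-v_n-3x_n-\frac{1-q}{q^2}f_n,\qquad\Gamma_n=\sup_{x\in C}\langle m_n,x-x_n\rangle\ge0.$$
By (1.1), $\Gamma_1=(1-q)q^{-2}\langle F0,x_1\rangle$ is finite. The recursion (3.6) gives
$$4z_{n+1}-v_{n+1}-3x_{n+1}=(1-q)(4z_n-u_n-3x_n),$$
and so $m_{n+1}=(1-q)(m_n+g)$. Now (3.8) yields
$$\Gamma_{n+1}\le(1-q)\big(\Gamma_n-q\langle m_n,p\rangle\big).$$
In particular, every $\Gamma_n$ is finite. Since $4z_n-v_n-3x_n=3p-4a-r$, we obtain
$$(1+q)\Gamma_{n+1}+q\langle3p-4a-r,p\rangle-\frac{1-q}q\langle f_n,p\rangle\le\Gamma_n.\tag{3.10}$$

The last two lines of (3.6) give
$$\tfrac12\|v_{n+1}\|^2+2\|z_{n+1}\|^2=\tfrac12\|u_n\|^2+2\|z_n\|^2-q\big(2-\tfrac52q\big)\|a\|^2.\tag{3.11}$$
Put $W_n=\frac12\|v_n\|^2+2\|z_n\|^2+\Gamma_n$. We add (3.9)–(3.11) and use $2-\frac52q\ge\frac74$ together with
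$$4\langle a,p\rangle\le\tfrac53\|a\|^2+\tfrac{12}5\|p\|^2,\qquad q\langle r,p\rangle\le\tfrac14\|r\|^2+\tfrac q{10}\|p\|^2.$$
This gives
$$\begin{aligned}W_n-W_{n+1}\ge{}&q\Gamma_{n+1}+\frac14\|r\|^2+\frac q{12}\|a\|^2+\frac q2\|p\|^2\\&+\frac1q\langle Fy_n,x_{n+1}\rangle+\frac{1-q}q\langle Fy_n-f_n,p\rangle.\end{aligned}\tag{3.12}$$

We estimate the two inner products. By (2.1), (3.7) and $t^2<2\alpha$,
$$\frac1q\langle Fy_n,x_{n+1}\rangle\ge\frac\alpha q\|x_{n+1}\|^2-t\|r\|\|x_{n+1}\|\ge\frac\alpha{2q}\|x_{n+1}\|^2-q\|r\|^2.\tag{3.13}$$
Let $D_n=\|Fx_n-f_n\|/t$. Since $y_n-x_n=q(p+r)$,
$$\begin{aligned}\frac1q|\langle Fy_n-f_n,p\rangle|&\le\frac q9\Big(D_n+\frac{\|p\|+\|r\|}{10}\Big)\|p\|\\&\le\frac q{18}D_n^2+\frac{13q}{180}\|p\|^2+\frac q{180}\|r\|^2.\end{aligned}\tag{3.14}$$
Furthermore,
$$Fx_{n+1}-f_{n+1}=(1-q)(Fx_n-f_n)+(1-q)(Fx_{n+1}-Fx_n)+q(Fx_{n+1}-Fy_n).$$
Hence $D_{n+1}\le(1-q)D_n+q(\|p\|+q\|r\|)$, and by convexity of the square,
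$$D_{n+1}^2\le(1-q)D_n^2+2q\|p\|^2+2q^3\|r\|^2.\tag{3.15}$$

Put $V_n=W_n+\frac19D_n^2$. Combining (3.12)–(3.15), we get
$$V_n-V_{n+1}\ge\frac\alpha{2q}\|x_{n+1}\|^2+\frac q5\|p\|^2+\frac q{12}\|a\|^2+\frac18\|r\|^2+q\Gamma_{n+1}+\frac q{18}D_n^2.\tag{3.16}$$
On the other hand, $\|u_n\|\le\|x_{n+1}\|+\|p\|$ and $\|z_n\|\le\|x_{n+1}\|+\|p\|+\|a\|$. So (3.11) and (3.15) imply
$$V_{n+1}\le7\|x_{n+1}\|^2+8\|p\|^2+6\|a\|^2+\|r\|^2+\Gamma_{n+1}+\tfrac19D_n^2.\tag{3.17}$$
Let $\mu=\alpha/(14q)=\sigma/42$. Since $\alpha\le t$, we have $\mu\le q/126$. Comparing (3.16) and (3.17) term by term gives
$$(1+\mu)V_{n+1}\le V_n.$$

Next we bound $V_1$. Applying (2.2) to $x_1=Tx_0$ and $y=0$, we find
$$\|x_1\|^2+\langle F0,x_1\rangle\le(1+t)\|x_0\|\|x_1\|.$$
As $\langle F0,x_1\rangle\ge0$, this gives $\|x_1\|\le(1+t)\|x_0\|$ and $\langle F0,x_1\rangle\le\frac14(1+t)^2\|x_0\|^2$. Also $D_1\le\|x_1\|$. Therefore
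$$V_1\le(1+t)^2\Big(3+\frac1{4q^2}\Big)\|x_0\|^2\le\frac{\|x_0\|^2}{27t}.$$

Finally, let $\vartheta=(1+\mu)^{-1/2}\ge1-q/5$. We have
$$\|u_n\|\le\frac{\|v_{n+1}\|+2q\|z_n\|}{1-2q}\le2\sqrt{V_n}\le2\sqrt{V_1}\,\vartheta^{n-1}.$$
Since $\|x_1\|\le\sqrt{V_1}$ and $x_{n+1}=(1-q)x_n+qu_n$, induction yields $\|x_n\|\le\frac52\sqrt{V_1}\,\vartheta^{n-1}$. Together with the bound on $V_1$, this proves (i).

(ii) Put $w=Tx_n$ and $r=x_n-w$, so that $x_{n+1}=w+r/2$. By (2.2) and (2.1),
$$\langle r,w\rangle\ge\langle Fx_n,w\rangle\ge\alpha\|w\|^2-t\|r\|\|w\|.$$
Condition (1.2) gives $\alpha<2$ and $t\|r\|\|w\|\le\frac45\alpha\|w\|^2+\frac58\|r\|^2$. Hence
$$\|x_n\|^2-\|x_{n+1}\|^2=\langle r,w\rangle+\frac34\|r\|^2\ge\frac\alpha5\|w\|^2+\frac18\|r\|^2\ge\frac\alpha{10}\|x_{n+1}\|^2.$$
The assertion follows because $\alpha=\sigma\sqrt t>\sigma/30$. □

**Corollary 3.1.** *Let $H$ be infinite-dimensional, $\kappa\ge4$, $0<\lambda<2\eta/L^2$ and $0<\varepsilon\le\lambda L$. Let $N(\varepsilon)$ be the least $N\ge1$ for which some deterministic $T$-method with $N$ evaluations guarantees $\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$ for all $x_0$, all $C$, and all $\eta$-strongly pseudomonotone $L$-Lipschitz operators $A$. Then*
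$$\frac16\,\frac{\kappa}{\sqrt{\lambda L}}\ln\frac1\varepsilon\ \le\ N(\varepsilon)\ \le\ 700\,\frac{\kappa}{\sqrt{\lambda L}}\ln\frac1\varepsilon.$$
*The same bounds hold for the class of $\eta$-strongly monotone $L$-Lipschitz operators. For $\lambda=\eta/L^2$, the order is $\kappa^{3/2}\ln(1/\varepsilon)$.*

*Proof.* Since $t<2/\kappa\le\frac12$, Theorem 3.1 gives the lower bound. We have $\sigma<\frac15$ and $\varepsilon\le t$. By Theorem 3.2, it suffices to take $\lceil129\sigma^{-1}\ln(1/\varepsilon)\rceil$ evaluations in case (i) and $\lceil602\sigma^{-1}\ln(1/\varepsilon)\rceil$ in case (ii). □

**Remark 3.1.** For methods with prescribed coefficients, the obstruction already occurs in the plane with an affine operator. Keep the assumptions of Theorem 3.1 on $\kappa$ and $\lambda$. Suppose that every query and the output are affine combinations of $x_0$ and the earlier answers, with coefficients fixed in advance.

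If $T$ is differentiable at $x^*$, then the derivative of $x_0\mapsto\hat x$ at $x^*$ is $P(T'(x^*))$. Here $P$ is a real polynomial determined by the coefficients, with $\deg P\le N$ and $P(1)=1$. By Lemma 2.1, there is $\zeta\in E$ with
$$|P(1-2\alpha+\zeta)|\ge e^{-6\sigma N}.$$
Identify $\mathbb R^2$ with $\mathbb C$. If $\operatorname{Re}\zeta=0$, take $C=\mathbb C$ and $\lambda Ax=(2\alpha-\zeta)x$. If $\zeta<0$, let $C$ be the closed unit disc and put $\lambda Ax=2\alpha(x-1)-\beta$, where $\beta>0$ solves
$$\frac{1-2\alpha}{1+\beta}=1-2\alpha+\zeta.$$
Then $x^*=1$, and the tangent vector $i$ is an eigenvector of $T'(x^*)$ with this eigenvalue. In both cases, (3.1) holds with an extra factor $\frac12$ for suitable $x_0$ near $x^*$.

**Remark 3.2.** The constraint is essential to the lower bound. If it is known that $C=H$, then $A=(I-T)/\lambda$, so the extragradient method can be run with any step and has order $\kappa$ on strongly monotone problems. Theorem 3.1 makes no claim about randomized methods, or about methods that vary $\lambda$ or call $A$ and $P_C$ separately. The numerical constants have not been optimized.
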